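# Test-Time Scaling Laws for Energy Minimization in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based operator produces a function by drawing a Gaussian random field and taking $K$ covariance-preconditioned gradient steps on a time-independent energy. We determine what this procedure can generate and how fast, optimizing over all energies with a given smoothness constant. First, every law supported on a bounded class of functions smoother than the field is the exact limit law of deterministic descent on a single energy. This is false in finite dimension. Second, there are three distinct scaling laws. Let the covariance eigenvalues decay as $j^{-\alpha}$, and put $s=(\alpha-1)/2$. With one energy for all budgets, the optimal error is $K^{-s/\alpha}$. With one energy tuned to the budget, the optimal prediction error is $K^{-s/\kappa}$, where $\kappa=1+(\alpha+1)\min\{1/3,s/\alpha\}$. With step-dependent energies, it is $K^{-s}$. Upper and lower bounds match, up to logarithms in the last two cases. Time independence therefore costs a polynomial factor in steps, and for squared-exponential fields it costs an exponential factor.

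## 1 Introduction

Energy-based models can turn prediction and generation into optimization: one descends a learned landscape, and more steps should give a better answer [2–4]. Nam et al. [1] carried this idea to function space with Energy-Based Operators (EBOs). They argue that a time-independent energy, unlike the scheduled score of a diffusion model [5], permits test-time scaling without retraining. They also find that inference is expensive.

Their theory shows that energies can be approximated and discretized, and that each step lowers the energy. It does not describe the functions that inference returns. Can deterministic descent on one landscape produce a prescribed distribution? What is the best error after $K$ steps? Is anything lost by giving up the schedule? Spectral arguments answer the second question for quadratic energies, but a learned energy need not even be convex.

We answer these questions for arbitrary smooth energies. Our contributions are:

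- We construct, for every target law smoother than the initial field, one energy whose iterates converge to an exact sample. Its rate is optimal among energies that serve all budgets.
- We find the optimal prediction exponent for an energy tuned to one budget. It changes form at $\alpha=3$, and no convex energy attains it.
- We find the optimal exponent for step-dependent energies. This separates time-independent from scheduled inference for every target in the class.

## 2 Energy Minimization in Function Space

Let $\mathcal H$ be a separable Hilbert space and $\mu_0=\mathcal N(0,C)$ a Gaussian random field (GRF) on it. The covariance $C$ is trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We write $u_j$ for the coordinates of $u$ in an orthonormal eigenbasis. The context function of [1] is fixed and suppressed.

### 2.1 Inference

We study the iteration
$$u^0\sim\mu_0,\qquad u^{k+1}=u^k-hC\nabla\Psi_k(u^k).\tag{1}$$
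EBO inference [1, Eq. (4)] is the case $\Psi_k=\Psi$ for all $k$.

**Definition 2.1 (Admissible energy).** Fix $h,L>0$ with $hL\lambda_1<2$. A Fréchet differentiable $\Psi:\mathcal H\to\mathbb R$ is *admissible* if $\nabla\Psi$ is $L$-Lipschitz and $\|\nabla\Psi(0)\|\le L$.

The step-size condition is the stability range of [1, Proposition B.18].

### 2.2 Reference Measure and Targets

**Assumption 2.2 (Spectrum).** $\lambda_j\asymp j^{-\alpha}$ for some $\alpha>1$. We set $s=(\alpha-1)/2$.

**Assumption 2.3 (Target).** For some $B,\delta>0$, the target $\nu$ is a probability measure on
$$\mathcal B=\{u:\ |u_j|\le b_j\sqrt{\lambda_j}\text{ for all }j\},\qquad b_j=Bj^{-\delta}.$$

Thus the data are smoother than the GRF by an arbitrarily small margin. No density, manifold structure or log-concavity is assumed. Prediction tasks, such as solving a PDE, correspond to a point mass $\nu=\delta_{u^*}$.

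### 2.3 Three Regimes

The error after $K$ steps is $\varepsilon_K=W_2(\operatorname{law}(u^K),\nu)$. For a point mass this is the root mean squared error.

- **Anytime:** one admissible energy serves all $K$, and $\varepsilon_K\to0$.
- **Tuned:** $\mathcal E^{\rm tun}_K$ is the infimum of $\varepsilon_K$ over single admissible energies, which may depend on $K$.
- **Scheduled:** $\mathcal E^{\rm sch}_K$ is the infimum of $\varepsilon_K$ over admissible sequences $\Psi_0,\dots,\Psi_{K-1}$.

Implicit constants depend only on $C,h,L,B,\delta$.

## 3 Related Works

**Time-independent generative models.** Equilibrium Matching [4] and Energy Matching [6] generate data from one landscape. In finite dimension, exact autonomous transport is known for Poisson flows [7], for Beckmann transport onto regular manifolds of codimension at least two [8], and through the constructions of De Nitti and Fernández-Real [9]. These are continuous flows whose fields may be singular or non-gradient. We know of no earlier exact generation theorem for (1), and of no sharp step counts over nonconvex energies.

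**Noise conditioning.** Sun et al. [10] and Sahraee-Ardakan et al. [11] study denoisers that receive no time input. A central explanation for their success is that the state reveals its own noise level. Our anytime construction uses this idea, and our lower bounds limit what it can achieve.

**Iterative regularization.** For $\Psi(u)\propto\|u-u^*\|^2$, (1) is a Landweber iteration, and the rate $K^{-s/\alpha}$ follows from classical spectral calculus [12]. What is new here is that this rate is attainable for every target law, and that no convergent nonconvex energy improves it.

**Information and dissipation.** Our fixed-budget lower bounds re-quantize each mode at its own frequency, as in data-rate theorems for control [13]. We combine this with Gaussian comparison [14] and an energy budget. Our constructions store bits in modulated double wells, following Landauer and Bennett [15, 16].

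## 4 Theoretical Analysis

Assumptions 2.2 and 2.3 hold unless stated otherwise, and $K$ is sufficiently large.

### 4.1 Exact Generation

**Theorem 4.1 (Exact generation at the optimal anytime rate).** *For every target $\nu$:*

1. *There is an admissible $\Psi$ whose iterates converge almost surely to a limit $u^\infty$ with law exactly $\nu$, and*
$$\big(\mathbb E\|u^K-u^\infty\|^2\big)^{1/2}\lesssim K^{-s/\alpha}.$$
2. *Every admissible $\Psi$ with $\varepsilon_K\to0$ satisfies $\frac1K\sum_{k\le K}\varepsilon_k\gtrsim K^{-s/\alpha}$.*

The construction uses successive frequency bands of the GRF both as timers and as random seeds. While a band decays, it triggers a weak perturbation that corrects the law of the low modes. The corrections are summable. See Appendix B.

### 4.2 One Energy for a Fixed Budget

Define
$$\kappa=\begin{cases}1+\dfrac{\alpha^2-1}{2\alpha},&1<\alpha\le3,\\[2mm] \dfrac{\alpha+4}{3},&\alpha\ge3.\end{cases}$$
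Then $1<\kappa<\alpha$.

**Theorem 4.2 (Tuned scaling law).** *For every target,*
$$\mathcal E_K^{\rm tun}\ge K^{-s/\kappa}(\log K)^{-O(1)}.$$
*For every point mass in $\mathcal B$,*
$$\mathcal E_K^{\rm tun}\le K^{-s/\kappa}(\log K)^{O(1)}.$$

To cancel the noise in a slow mode quickly, the iteration needs a large force that depends on that noise. Smoothness then requires a large copy of the noise in faster modes. Making copies dissipates energy, and a time-independent landscape supplies only $O(1)$ in total. Appendix C proves the resulting lower bound. Appendix D attains it by copying one mode at a time when $\alpha\ge3$, and polynomially many at a time when $\alpha<3$.

### 4.3 The Value of a Schedule

**Theorem 4.3 (Scheduled scaling law).** *For every target,*
$$(K\log^2K)^{-s}\lesssim\mathcal E_K^{\rm sch}\lesssim(K/\log K)^{-s}.$$

A schedule can inject energy at every step. The remaining limit is the rate at which a trace-class update can extract information from the initial field.

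**Corollary 4.4 (Exponential separation).** *Replace Assumption 2.2 by $e^{-j^{a}}\lesssim\lambda_j\lesssim e^{-j^{a'}}$ for some $a,a'>0$. For every target, a schedule reaches error $\varepsilon$ in $(\log(1/\varepsilon))^{O(1)}$ steps. For $\varepsilon=\sqrt{\lambda_j}/2$ with $j$ large, every single admissible energy needs $\gtrsim\varepsilon^{-2/3}$ steps.*

**Proposition 4.5 (Acceleration requires nonconvexity).** *If all $\Psi_k$ are convex and admissible, then $\varepsilon_K\gtrsim K^{-s/\alpha}$.*

The proofs are in Appendices C and E.

## 5 Examples

Table 1 evaluates the exponents for the three Matérn orders used in [1], taking $\mathcal H=L^2$ on the circle. The periodized squared-exponential kernel falls under Corollary 4.4.

**Table 1: Optimal exponent $r$ in the prediction error $K^{-r}$.**

| Kernel | $\alpha$ | Anytime | Tuned | Scheduled |
|---|---|---|---|---|
| Matérn 1/2 | 2 | 1/4 | 2/7 | 1/2 |
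| Matérn 3/2 | 4 | 3/8 | 9/16 | 3/2 |
| Matérn 5/2 | 6 | 5/12 | 3/4 | 5/2 |
| Smooth limit | $\to\infty$ | 1/2 | 3/2 | $\infty$ |

## 6 Conclusion

Deterministic descent on one smooth energy is an exact generative model in function space. Removing the schedule costs nothing in expressivity on our target class, but it costs steps. Requiring the same energy to serve every budget costs more steps again.

**Limitations.** The upper bounds are existence results and do not show that training finds these energies. For random targets we locate the tuned exponent only between $s/\alpha$ and $s/\kappa$. The lower bounds concern (1), where the GRF must be removed by preconditioned gradients. They do not cover other initializations, or samplers with an extra drift $-u$ such as [5] and the Langevin variant in [1, Remark B.21].

## References

[1] Nam, H. C., Cheon, J., Shin, J. M. & Kwon, H. Energy-based operator learning in function space. *NeurIPS* (2026).

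[2] Du, Y., Li, S., Tenenbaum, J. & Mordatch, I. Learning iterative reasoning through energy minimization. *ICML* (2022).

[3] Gladstone, A. *et al.* Energy-based transformers are scalable learners and thinkers. *ICLR* (2026).

[4] Wang, R. & Du, Y. Equilibrium matching: Generative modeling with implicit energy-based models. arXiv:2510.02300 (2025).

[5] Lim, J. H. *et al.* Score-based diffusion models in function space. *JMLR* **26** (2025).

[6] Balcerak, M. *et al.* Energy matching: Unifying flow matching and energy-based models for generative modeling. *NeurIPS* (2025).

[7] Xu, Y., Liu, Z., Tegmark, M. & Jaakkola, T. Poisson flow generative models. *NeurIPS* (2022).

[8] Lee, C.-K. *et al.* Beckmann transport models: From autonomous flows to one-step maps. arXiv:2608.01692 (2026).

[9] De Nitti, N. & Fernández-Real, X. Optimal transport of measures via autonomous vector fields. arXiv:2405.06503 (2024).

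[10] Sun, Q., Jiang, Z., Zhao, H. & He, K. Is noise conditioning necessary for denoising generative models? *ICML* (2025).

[11] Sahraee-Ardakan, M., Delbracio, M. & Milanfar, P. The geometry of noise: Why diffusion models don't need noise conditioning. arXiv:2602.18428 (2026).

[12] Engl, H. W., Hanke, M. & Neubauer, A. *Regularization of Inverse Problems* (Kluwer, 1996).

[13] Nair, G. N. & Evans, R. J. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* **43** (2004).

[14] Vershynin, R. *High-Dimensional Probability* (Cambridge University Press, 2018).

[15] Landauer, R. Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.* **5** (1961).

[16] Bennett, C. H. The thermodynamics of computation: a review. *Int. J. Theor. Phys.* **21** (1982).

## A Preliminaries and Notation

Replacing $(\Psi,L)$ by $(h\Psi,hL)$, we take $h=1$. The letter $c$ denotes small positive constants. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. We write $\|\cdot\|$ for the norm of $\mathcal H$, $|\cdot|$ for the Euclidean norm, and $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$.

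**Whitened coordinates.** Put $x_j=u_j/\sqrt{\lambda_j}$. The initial values $\xi_j=x_j^0$ are independent standard Gaussians, and (1) reads $x_j\leftarrow x_j-\partial\Psi_k/\partial x_j$.

For $v=1,2,4,\dots$, let $I_v=\{v,\dots,2v-1\}$ and let $P_v$ project onto these modes. Then
$$\|P_vu^0\|_2\asymp v^{-s},\qquad\sup_{u\in\mathcal B}\|P_vu\|\lesssim v^{-s-\delta}.\tag{2}$$

**Dissipation.** For a single admissible energy, put $\mathcal D=\sum_{k<K}\|C^{1/2}\nabla\Psi(u^k)\|^2$. The descent lemma gives
$$(1-L\lambda_1/2)\,\mathcal D\le\Psi(u^0)-\Psi(u^K).\tag{3}$$
Since $|\Psi(u)-\Psi(0)|\le L\|u\|+L\|u\|^2/2$, we have $\mathbb E\mathcal D\lesssim1$ whenever $\varepsilon_K\le1$.

**Smoothness.** Let $[F]$ be the Lipschitz constant of $\nabla F$ in $\mathcal H$. If $F$ depends only on $x_1,\dots,x_N$ and has Hessian norm at most $M$ in these variables, then $[F]\le M/\lambda_N$. For bounded $F$ and $G$,
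$$\|\nabla F\|^2\le4[F]\|F\|_\infty,\qquad [FG]\le5\big([F]\|G\|_\infty+\|F\|_\infty[G]\big).\tag{4}$$
The first bound follows by taking one gradient step of size $1/[F]$. The second follows from the first and the product rule.

**Fixed functions.** Let $\operatorname{cl}$ be smooth and odd, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. Put $\operatorname{cl}_a(t)=a\operatorname{cl}(t/a)$. Let $\operatorname{sg}:\mathbb R\to[-1,1]$ be smooth and odd, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put
$$S_a(z)=(a/\pi)^2\big(1-\cos(\pi z/a)\big),$$
so that $0\le S_a\le a^2$ and $|S_a''|\le1$.

**Lemma A.1 (Wells).** *Let $\sigma_k\in[0,1/2]$ be a finite sequence with sum $\Sigma$.*

1. *Under $z\leftarrow z-\sigma_kS_a'(z)$ with $|z_0|\le a/2$, the iterate moves monotonically toward $0$ and ends with $|z|\le e^{-\Sigma/2}|z_0|$. This remains true if each step includes a further move toward $0$ of size at most $|z|/2$.*
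2. *Under $z\leftarrow z+\sigma_kS_a'(z)$ with $|z_0|\le a$, the sign is preserved and $|z|\le a$ throughout. At the end, $|z|\ge\min\{a/2,e^{\Sigma/2}|z_0|\}$.*

*Proof.* For $0<|z|\le a/2$ we have $S_a'(z)/z\in[2/\pi,1]$. On $[0,a]$ we have $0\le S_a'(z)\le a-z$. Finally, $1-2\sigma/\pi\le e^{-\sigma/2}$ and $1+2\sigma/\pi\ge e^{\sigma/2}$ for $\sigma\in[0,1/2]$. □

**Lemma A.2 (Tables).**

1. *Every law on at most $2^M$ points is within total variation $2^{M-n}$ of the law of a function of $n$ independent fair signs.*
2. *Let $\varphi:\mathbb R^N\to[-1,1]$ be constant on the cells cut out by a locally finite family of axis-parallel hyperplanes, called walls. There is a smooth $\Phi:\mathbb R^N\to[-1,1]$, with Hessian norm $O(N/\eta^2)$, that equals $\varphi$ at all points farther than $\eta$ from the walls.*

*Proof.* For the first claim, round the probabilities to multiples of $2^{-n}$. For the second, convolve with a product of one-dimensional mollifiers of radius $\eta$. □

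## B Exact Generation

### B.1 Lower Bound

*Proof of Theorem 4.1(2).* The update map is continuous and $\varepsilon_K\to0$, so $\nu$ is invariant under it. Integrating the one-step form of (3) against $\nu$ shows that $\nabla\Psi=0$ on the support of $\nu$. Hence $\|\nabla\Psi(u^k)\|_2\le L\varepsilon_k$.

Put $A=\sum_{k\le K}\varepsilon_k$, and choose $k\le K$ with $\varepsilon_k\le A/K$. For large $v$, (2) gives
$$v^{-s}\lesssim\varepsilon_k+\|P_v(u^k-u^0)\|_2\le A/K+L\lambda_vA.$$
Take $v\asymp K^{1/\alpha}$. □

*Remark B.1 (Finite dimension).* The same argument shows that a trajectory starting in the support of $\nu$ never moves. So $\nu\ge\mu_0$ on that support. In $\mathbb R^d$ this rules out every continuous compactly supported density. In function space the obstruction disappears because $\mu_0(\mathcal B)=0$.

### B.2 Construction

*Proof of Theorem 4.1(1).*

**Step 1: The energy.** Let $e(u)$ be $u$ minus its nearest point in $\mathcal B$. We call it the *excess*. It is a coordinatewise 1-Lipschitz map. Put
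$$\beta=\min\{L/2,1/(2\lambda_1)\},\qquad\Psi=\frac\beta2\|e(u)\|^2+\sum_{i\ge1}W_i.$$
A step in which only the first term acts is called *free*. It multiplies $e_j(u)$ by $1-\beta\lambda_j$.

Let $n_i=n_1R^{i-1}$, where $R$ and $n_1$ are large powers of two. Constants in Steps 1–4 do not depend on $R$ or $n_1$. Define
$$t_i=\lfloor1/(4\beta\lambda_{n_i})\rfloor,\qquad\rho_i=|x_{I_{n_i}}|/\sqrt{n_i}.$$
For stage $i$, write $n=n_i$ and $\ell=\log n$, and set
$$m=\lceil n^{s/(s+\delta)}\rceil,\quad d=\lceil s\log_2n\rceil,\quad N=m(d+1),$$
$$a=b_N,\quad\sigma=\ell^2\lambda_n,\quad\eta=n^{-2-5s}.$$
Then $N\le n^{1-c}$. The coordinates $x_1,\dots,x_m$ hold data. The coordinates $x_{m+1},\dots,x_N$ are *registers*, relabeled $z_{j,r}$ for $j\le m$ and $r\le d$. Define
$$\begin{aligned}
V_1&=\sigma\sum_{j,r}S_{4b_m}(z_{j,r}), &
V_2&=-\gamma\sum_{j,r}\operatorname{cl}(z_{j,r})\,\Phi_{j,r}(x_{\le m},x_{I_n}),\\
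V_3&=-\sigma\sum_{j,r}S_a(z_{j,r}), &
V_4&=\sigma\sum_{j\le m}S_{6b_j}\Big(x_j-b_j\sum_{r\le d}2^{-r}\operatorname{sg}(z_{j,r}/a)\Big).
\end{aligned}$$
The $\Phi_{j,r}$ are $\pm1$-valued tables smoothed at radius $\eta$ by Lemma A.2. They are chosen in Step 3, and Steps 1 and 2 hold for every choice.

Let $\psi_1,\dots,\psi_4$ be fixed smooth $[0,1]$-valued bumps with disjoint supports in $(1/4,1/2)$. They are ordered from right to left, and each equals $1$ on an interval. Put
$$W_i=\sum_{l=1}^4\psi_l(\rho_i)V_l.$$
We call the stage *off* when $\rho_i\notin(1/4,1/2)$.

Each of $V_1,V_3,V_4$ is a sum of terms in disjoint variables. Since $m^{\alpha-1+2\delta}\lesssim n^{\alpha-1}$,
$$\|V_l\|_\infty\lesssim\sigma N,\qquad [V_l]\lesssim\frac{\sigma}{a^2\lambda_N}\le\ell^{O(1)}\frac mn.$$
Take $\gamma=n^{-p}$, with $p$ so large that $V_2$ obeys the same bounds and $\gamma/\lambda_n=o(a)$. As $[\psi_l(\rho_i)]\lesssim1/(n\lambda_n)$, (4) yields
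$$[W_i]\lesssim n_i^{-c},\qquad\|W_i\|_\infty\lesssim n_i^{-2s-c},\qquad\|\nabla W_i\|\lesssim n_i^{-s-c}.\tag{5}$$
Also $\nabla\Psi(0)=0$. So $\Psi$ is admissible for large $n_1$.

**Step 2: A bound for all trajectories.** Stage $i$ acts on $I_v$ only if $n_i\ge v$. Each step satisfies
$$\|P_ve(u^{k+1})\|\le(1-\beta\lambda_{2v})\|P_ve(u^k)\|+\lambda_v\sum_i\|P_v\nabla W_i(u^k)\|.$$
Suppose that all stages with $n_i<n'$ are off between times $k'$ and $k$. This is vacuous for $n'=1$. Then (5) gives
$$\|P_ve(u^k)\|\le e^{-c(k-k')v^{-\alpha}}\|P_ve(u^{k'})\|+O\big(\max\{v,n'\}^{-s-c}\big).\tag{6}$$
In particular, $\sup_k\|u^k\|\lesssim1+\|u^0\|$. The same bounds hold if $\sum_iW_i$ is truncated.

**Step 3: The tables.** We choose them by induction on $i$. Run the iteration from $u^0$ with only the stages before $i$ present. Let $Y^i$ be the projection of its state at time $t_i$ onto the first $m$ modes. It depends only on $\xi_{<n}$, so it is independent of $\xi_{I_n}$.

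Take a cubic grid of mesh $n^{-s}$ in the whitened data coordinates. By averaging over shifts, place it so that $Y^i$ lies within $n\eta$ of a wall with probability at most $2mn^{1+s}\eta\lesssim n^{-4s}$. Let $\hat Y$ be the center of the cell containing $Y^i$.

Round a sample of $\nu$ to a vector whose whitened coordinates are $b_j\sum_{r\le d}\pm2^{-r}$ for $j\le m$ and zero otherwise. The error in $\mathcal H$ is $O(n^{-s})$. Couple the rounded law $W_2$-optimally with $\hat Y$.

Given the cell, the digits have a law on $\{\pm1\}^{md}$. By Lemma A.2, realize this law up to total variation $2^{md-n}$ as a function of the signs of $\xi_{I_n}$. This defines the tables. Their walls are those of the grid and the hyperplanes $x_j=0$, $j\in I_n$.

Let $X^i\in\mathcal B$ be the vector encoded by the digits that the unsmoothed tables assign to $(Y^i,\xi_{I_n})$. Since $\mathcal B$ is bounded,
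$$W_2(\operatorname{law}X^i,\nu)\lesssim n_i^{-s},\qquad\|X^i-Y^i\|_2\lesssim W_2(\operatorname{law}Y^i,\nu)+n_i^{-s}.\tag{7}$$

**Step 4: Execution of stage $i$.** Let $G_i$ be the event that:

- $|\xi_{<n}|\le2\sqrt n$;
- $\rho_{i'}\in[0.9,1.1]$ initially, for all $i'\ge i$;
- $(Y^i,\xi_{I_n})$ is farther than $n\eta$ from all walls.

Then $\mathbb P(G_i^c)\lesssim n^{-4s}$. We work on $G_i$. This event does not require earlier stages to have succeeded.

*Other stages do not interfere.* For $i'<i$, $v=n_{i'}$ and $k\ge t_i/2$, (6) gives
$$\rho_{i'}\lesssim v^{-\delta}+v^{-c}+\sqrt{n/v}\;e^{-c(n/v)^\alpha}.$$
So $\rho_{i'}<1/4$ if $R$ and $n_1$ are large.

For $i'\ge i$, a total of $t_{i'}$ free steps leaves $\rho_{i'}\ge0.9\cdot\frac34>\frac12$. Only stages numbered at least $i'$ act on that block. Induction on time, simultaneously for all $i'\ge i$, shows that stage $i'$ is off up to time $t_{i'}$.

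Consequently the steps between $t_i/2$ and $t_i$ are free, the data at time $t_i$ equal $Y^i$, and only stage $i$ can act during $[t_i,t_{i+1}]$. The free steps shrink the excess of the first $N$ modes from $O(\sqrt n)$ by a factor $e^{-c(n/N)^\alpha}$. That excess is therefore negligible at time $t_i$.

*The timer.* As long as the tables are locally constant or $\psi_2$ vanishes locally, the update for $j\in I_n$ is
$$x_j\leftarrow x_j\big(1-\beta\lambda_j(1-b_j/|x_j|)_+-\zeta\big),$$
where
$$\zeta=\frac{\sum_l\psi_l'(\rho_i)V_l}{n\rho_i}=O(\sigma N/n)=o(\lambda_n).$$
Since $b_n\to0$, the timer $\rho_i$ falls by $\Theta(\lambda_n)$ per step until it passes $1/4$. It crosses the four windows in order, and each has total weight $\sum_k\psi_l\asymp1/\lambda_n$.

The passage takes $O(1/\lambda_n)$ steps, so it ends before $t_{i+1}$ for large $R$. The remaining steps up to $t_{i+1}$ are free. During the passage, each $x_j$ with $j\in I_n$ keeps its sign and at least a constant fraction of its initial size. Before the fourth window, the data move only by their negligible excess. By induction on time, the tables are indeed locally constant throughout the second window.

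*The four windows.* Each window has $\sum_k\sigma\psi_l\gtrsim\ell^2$, so Lemma A.1 applies as follows.

1. The first makes all registers negligible.
2. The second gives $z_{j,r}$ the sign $\Phi_{j,r}$ and size $\Theta(\gamma/\lambda_n)$.
3. The third amplifies this size into $[a/2,a]$. The registers stay inside the box, where the base energy exerts no force.
4. The fourth exerts no force on the registers and brings the data negligibly close to $X^i$.

Throughout $[t_i,t_{i+1}]$, each data coordinate moves monotonically toward its value in $X^i$.

**Step 5: Convergence.** On $G_i$, apply (6) first from time $0$, and then from time $\lceil t_i/2\rceil$ with $n'=n$. For $k\in[t_i,t_{i+1}]$ this gives
$$\|e(u^k)\|\lesssim\sum_v\Big(e^{-c(n/v)^\alpha}\big(\|P_vu^0\|+v^{-s}\big)+\max\{v,n\}^{-s-c}\Big).$$
The right side has $L^2$ norm $O(n^{-s})$. Points of $\mathcal B$ have norm $O(n^{-s})$ beyond mode $m$. Off $G_i$, use $\sup_k\|u^k\|\lesssim1+\|u^0\|$ and Cauchy–Schwarz. Together with Step 4, we obtain
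$$\|u^{t_{i+1}}-X^i\|_2\lesssim n_i^{-s},\qquad\Big\|\max_{t_i\le k\le t_{i+1}}\|u^k-X^i\|\Big\|_2\lesssim\|X^i-Y^i\|_2+n_i^{-s}.\tag{8}$$

On $G_{i+1}$, the vector $Y^{i+1}$ is the projection of $u^{t_{i+1}}$ onto the data modes of stage $i+1$. The first bounds in (7) and (8) therefore give $W_2(\operatorname{law}Y^{i+1},\nu)\lesssim n_i^{-s}$. By the second bound in (7), the maximum in (8) has $L^2$ norm $O(n_i^{-s})$ for every $i$.

Consecutive time intervals share an endpoint, and the numbers $n_i^{-s}$ decay geometrically. Hence $u^k$ converges almost surely and in $L^2$, with error $O(n_i^{-s})$ for $k\ge t_i$. By (7) the limit has law $\nu$. Since $t_i\asymp n_i^\alpha$, the rate follows. □

*Remark B.2 (Energy values).* When stage $i$ is on, $\|P_{n_i}e(u)\|^2\gtrsim n_i^{-2s}$. By (5), $\Psi\ge\frac\beta4\|e(u)\|^2$ for large $n_1$, and $\Psi=0$ on $\mathcal B$. The iterates thus reach global minimizers, but the set of minimizers is $\mathcal B$ whatever $\nu$ is. Exact generation alone does not make an energy a useful anomaly score.

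## C Lower Bounds at a Fixed Budget

### C.1 Gaussian Width

For $A\subset\mathcal H$, let $w(A)=\mathbb E\sup_{a\in A}\langle G,a\rangle$, where $G$ is the isonormal Gaussian process. We use these standard facts [14].

- **(W1)** Width is monotone, translation invariant and subadditive under Minkowski sums. Also $w(A)\le\sum_vw(P_vA)$.
- **(W2)** $w(F(A))\le\operatorname{Lip}(F)\,w(A)$. This is the Sudakov–Fernique inequality.
- **(W3)** $\operatorname{diam}A\le\sqrt{2\pi}\,w(A)$. A ball of radius $r$ in $\mathbb R^v$ has width at most $r\sqrt v$.
- **(W4)** If $A_1,\dots,A_M$ lie in the centered ball of radius $r$, then $w(\bigcup A_i)\le\max_iw(A_i)+r\sqrt{2\log M}$.

By (W3) and volumetric covering, a bounded set $A\subset\mathbb R^v$ with $v\lesssim K$ splits into $e^{O(v\log K)}$ pieces of width at most $K^{-2}w(A)$.

Fix a power of two $n$, and fix all initial coordinates outside $I_n$. The trajectory is then a function of $\xi=\xi_{I_n}$. Put $\rho_0=(4L\sum_vv\lambda_v)^{-1}$. For $\rho\in[\rho_0/2,K]$, let $v_*$ be the least power of two with
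$$L\rho\sum_{v\ge v_*}v\lambda_v\le\tfrac14.$$
Then $v_*\lesssim\rho^{1/(\alpha-1)}$, and $v_*=1$ if $\rho\le\rho_0$.

**Lemma C.1 (Partition of initial conditions).** *Let the $\Psi_k$ be admissible and let $\Xi\subset\{|\xi|\le2\sqrt n\}$. If $v_*>1$, assume that $\sum_{k<K}\|C^{1/2}\nabla\Psi_k(u^k)\|^2\le D$ on $\Xi$. Then $\Xi$ splits into $\exp(O(\rho^{-1}K\log^2K))$ cells. On each cell, the set of displacements $x^K_{I_n}-\xi$ has width*
$$\lesssim Kn\lambda_n+\rho\sqrt{KD\lambda_n}\sum_{v<v_*}v^{(3-\alpha)/2}.\tag{9}$$

*Proof.* **Step 1: The cells.** For block $v$, divide $\{0,\dots,K-1\}$ into consecutive windows of length $\tau_v=\lceil\rho v\rceil$, the last possibly shorter.

For each $v<v_*$ and each of its windows $T$, record the dissipation during $T$, rounded up to a multiple $D_T$ of $D/K$. Partition $\Xi$ according to these records. There are $O(K/\rho+\log K)$ records, each with at most $K+1$ values. For each $v$ we have $\sum_TD_T\le2D$.

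Now refine the partition in time order. Whenever $k<K$ is a positive multiple of $\tau_v$, split each current cell so that the width of its image under $P_vu^k$ falls by a factor $K^{-2}$. Call this a *refresh* of block $v$.

Only $O(\log K)$ blocks are ever refreshed. Each adds $O((K/\tau_v)\,v\log K)$ to the logarithm of the number of cells. This gives the stated count.

**Step 2: Propagation of width.** Fix a final cell. Let $\Gamma_k$ be its ancestor after the splittings at time $k$, and define
$$\omega_{v,k}=w(P_vu^k(\Gamma_k)),\quad\omega_k=\sum_v\omega_{v,k},\quad\Omega_v=\sum_{k<K}\omega_{v,k},\quad\Omega=\sum_v\Omega_v.$$
Initially only block $n$ varies, and $\omega_0\le2n\sqrt{\lambda_n}$. By (W1) and (W2),
$$\omega_{v,k+1}\le\theta_{v,k+1}\big(\omega_{v,k}+L\lambda_v\omega_k\big),\tag{10}$$
where $\theta_{v,k+1}$ is $K^{-2}$ at a refresh and $1$ otherwise. In particular $\Omega<\infty$.

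When (10) is unrolled, each term $L\lambda_v\omega_k$ appears undamped at most $\tau_v-1\le\rho v$ times. Hence
$$\Omega_v\le K\omega_{v,0}+L\lambda_v(\rho v+1/K)\,\Omega.\tag{11}$$

**Step 3: The fast blocks.** Let $v<v_*$. At the start of each window, (10) bounds the width of block $v$ by $\omega_{v,0}+K^{-2}L\lambda_v\Omega$. Within a window $T$, Cauchy–Schwarz shows that $P_vu^k$ moves by at most $\sqrt{\lambda_v|T|D_T}$. By (W1) and (W3), this adds at most $\sqrt{v\lambda_v|T|D_T}$ to the width. Summing over time and using $\sum_T\sqrt{|T|D_T}\le\sqrt{2KD}$ gives
$$\Omega_v\le K\omega_{v,0}+L\lambda_v\Omega/K+\tau_v\sqrt{2v\lambda_vKD}.\tag{12}$$

**Step 4: Combining the bounds.** Sum (11) over $v\ge v_*$ and (12) over $v<v_*$. The coefficient of $\Omega$ on the right is at most $1/4+O(1/K)$, so
$$\Omega\lesssim Kn\sqrt{\lambda_n}+\rho\sqrt{KD}\sum_{v<v_*}v^{(3-\alpha)/2}.$$
The displacement equals $-\sum_kC^{1/2}P_n\nabla\Psi_k(u^k)$. Its width on the final cell is at most $L\sqrt{\lambda_n}\,\Omega$. □

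### C.2 Lower Bounds in Theorems 4.2 and 4.3

**Step 1: Parameters.** Put $\rho=AK\log^2K/n$. Choose the constant $A$ so large that the number $M$ of cells in Lemma C.1 satisfies $\log(M+1)\le n/1000$.

For a schedule, choose $n\asymp K\log^2K$ with $\rho\in[\rho_0/2,\rho_0]$. Then $v_*=1$, and (9) is $o(n)$.

For a single energy, choose $n\asymp K^{1/\kappa}\log^pK$ with $p$ a large constant. The first term of (9) is $o(n)$ because $\kappa<\alpha$. For $D=O(1)$, the second term is
$$O\big(n^{-\alpha/2}\sqrt K\,\rho^{\,q}\log K\big),\qquad q=\max\Big\{1,\frac{\alpha+1}{2(\alpha-1)}\Big\}.$$
Since $\kappa=(1+\alpha/2+q)/(1/2+q)$, this is also $o(n)$ for large $p$.

**Step 2: A large set of successful starts.** Suppose that $\varepsilon_K\le cn^{-s}$ with $c$ small. By (2), $\mathbb E|x^K_{I_n}|^2\lesssim n(c+n^{-\delta})^2$. For a single energy, (3) also gives $\mathbb E\mathcal D\lesssim1$.

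So with probability at least $1/2$ we have $|\xi_{I_n}|\le2\sqrt n$, $|x^K_{I_n}|\le\sqrt n/10$ and, for a single energy, $\mathcal D\le D=O(1)$. By Fubini, we can fix the other coordinates so that these conditions hold on a set $\Xi\subset\mathbb R^n$ of Gaussian measure at least $1/2$.

**Step 3: Contradiction.** Write $\xi=x^K_{I_n}-(x^K_{I_n}-\xi)$. By Lemma C.1, each cell of $\Xi$ has width at most $n/10+o(n)$. By (W4),
$$w(\Xi\cup\{0\})\le n/5+o(n).$$
On the other hand, testing the supremum at $G$ itself when $G\in\Xi$ gives
$$w(\Xi\cup\{0\})\ge\mathbb E\big[|G|^2\mathbf 1_{G\in\Xi}\big]\ge n/2-\sqrt{2n}.$$
These bounds are incompatible for large $n$. Thus $\varepsilon_K>cn^{-s}$, which proves both lower bounds. □

## D The Optimal Tuned Energy

*Proof of the upper bound in Theorem 4.2.* In this section $x_j=(u_j-u_j^*)/\sqrt{\lambda_j}$. The goal is to bring $x_1,\dots,x_n$ close to zero in $n^\kappa(\log n)^{O(1)}$ steps.

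**Step 1: Parameters.** Put $\ell=\lceil\log n\rceil$ and $p=2\alpha+8$. The batch size is $m=1$ if $\alpha\ge3$, and $m=\lceil n^{(\alpha+1)/(2\alpha)}\rceil$ otherwise. Set
$$T_0=(n^{1+\alpha}m^\alpha)^{1/3},\qquad T=\ell^pT_0,\qquad a=\sqrt{T_0/n},\qquad\sigma=\ell^2/T.$$
In both cases,
$$T_0\gtrsim m^\alpha,\qquad aT_0=(mn)^{\alpha/2},\qquad a\ge n^c,\qquad(n/m)T_0\asymp n^\kappa.\tag{13}$$
The first $\bar m=1+\ell+m$ coordinates form a clock $\tau\in\mathbb R$, a timer $q\in\mathbb R^\ell$ and registers $z\in\mathbb R^m$, in that order. Put $A=a\sqrt{\lambda_{\bar m}/\lambda_n}$.

Split the coordinates $\bar m<j\le n$ into batches of size $m$, the last possibly smaller. Write $y_i$ for the coordinates of the current batch.

**Step 2: The program.** For each batch, let the tolerance $r$ run through the values $\ell(0.99)^j$, $j\ge0$, that are at least $n^{-\alpha}$. For each $r$, list four potentials:
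$$\begin{aligned}
&\text{reset:} &&\sigma\textstyle\sum_iS_{2a}(z_i),\\
&\text{read:} &&-n^{-2\alpha}T^{-1}\textstyle\sum_i\operatorname{cl}(z_i)\operatorname{cl}_{2\ell}(y_i),\\
&\text{amplify:} &&-\sigma\textstyle\sum_iS_a(z_i),\\
&\text{write:} &&\tfrac{r}{2T}\textstyle\sum_i\operatorname{sg}(z_i/a)\operatorname{cl}_A(y_i).
\end{aligned}$$
Finish with a reset of all registers. This gives a list $V_1,\dots,V_P$ with $P\asymp\ell n/m$. Put
$$E=\ell^{-p/2},\qquad\omega=1/(PT),\qquad\Lambda=\sqrt{E/\omega},\qquad\Delta=\Lambda/(4P).$$

Divide $[\Lambda/4,\Lambda/2]$ into $P$ consecutive windows of length $\Delta$. Let $\psi_l$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump, supported inside window $l$ and equal to $1$ on its middle half.

Let $\theta:\mathbb R\to[1,3]$ be smooth with bounded derivatives and $\theta(t)=2-t$ on $[-1/2,1/2]$. Let $\chi_0,\chi_1$ be smooth and nondecreasing, rising from $0$ to $1$ on $[1,2]$ and $[2,3]$ respectively. Define
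$$\Psi=\frac\omega2(\tau^2+|q|^2)+E\chi_0(|q|)\,\theta(\tau/\Lambda)+\chi_1(|q|)\sum_{l\text{ not write}}\psi_l(\tau)V_l+\sum_{l\text{ write}}\psi_l(\tau)V_l.$$

**Step 3: Admissibility.** We have $[\chi_i(|q|)]\lesssim\ell^\alpha$ and $[\psi_l]\lesssim\Delta^{-2}\asymp P/(TE)$. Each $V_l$ is a sum of terms in disjoint variables. By (13), the reset, read and amplify potentials satisfy
$$[V_l]\lesssim\sigma/\lambda_{\bar m}\lesssim\ell^{2+\alpha-p},\qquad\|V_l\|_\infty\lesssim m\sigma a^2\lesssim\ell^{3-p}/P.\tag{14}$$
For a write potential, the choice of $A$ gives
$$[V_l]\lesssim g:=\frac{\ell}{Ta\sqrt{\lambda_{\bar m}\lambda_n}}\lesssim\ell^{1+\alpha/2-p},\qquad\|V_l\|_\infty\lesssim ma^2g.$$
Therefore $\|V_l\|_\infty[\psi_l]\lesssim g\,\ell^{1-p/2}$.

The first two terms of $\Psi$ contribute $O(\omega\ell^\alpha+E\ell^\alpha)$ to $[\Psi]$. The windows are disjoint, so (4) gives $[\Psi]=o(1)$. Since $\nabla\Psi(u^*)=0$, the energy is admissible for large $n$.

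**Step 4: The outward trip.** Except with negligible probability, $|x_j^0|\le\ell$ for all $j\le n$ and $|q^0|\ge30$. For the latter, a ball of fixed radius in $\mathbb R^\ell$ has Gaussian measure at most $e^{-c\ell\log\ell}$. We work on this event.

We prove the claims of this step and the next by a joint induction on time. Suppose that so far $|q|\ge3$, $|z_i|\le a$, and all batch coordinates have size at most $2\ell$. Then along the trajectory the write potentials also obey the size bound in (14). The program's force on $\tau$ is therefore $O(\ell^{3-p}/\Lambda)=o(\omega\Lambda)$.

It follows that $\tau$ advances by between $\omega\Lambda/3$ and $2\omega\Lambda$ per step until it passes $\Lambda/2$. This takes at most $2/\omega$ steps. Meanwhile $q$ is multiplied by $1-\omega$ per step, so $|q|\ge3$ persists. Since $\Delta/(\omega\Lambda)=T/4$, every completed window satisfies
$$T/20\le\sum_k\psi_l(\tau^k)\le T.\tag{15}$$
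The upper bound also holds for a window still in progress.

**Step 5: One round.** Suppose that $|y_i|\le r$ at the start of a round. We use (15) and Lemma A.1.

The reset makes $z_i$ negligible. During the read, $|z_i|\le1$, and $y_i$ moves by at most $n^{-2\alpha}\le r/100$.

If $|y_i|\ge r/4$ initially, the read gives $z_i$ the sign of $y_i$ and size at least $n^{-4\alpha}$. Amplification brings $|z_i|$ into $[a/2,a]$. The write then leaves $z_i$ fixed and moves $y_i$ against its original sign by between $r/40$ and $r/2$. So $|y_i|\le0.99r$ at the end.

If $|y_i|<r/4$ initially, then at the end $|y_i|\le r/4+r/100+r/2\le0.99r$. The write moves $z_i$ only while $|z_i|<a/2$, and by $O(\ell^2/a)$ in total. So $|z_i|\le a$ persists.

In both cases $|y_i|\le2\ell$ throughout, which closes the induction. When $\tau$ passes $\Lambda/2$, all batch coordinates have size at most $n^{-\alpha}$ and the registers are negligible.

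**Step 6: The return.** While $|q|\ge2$, the update of $\tau$ on $[\Lambda/2,\infty)$ is an increasing map that moves $\Lambda/2$ to the right. So $\tau$ stays beyond all windows. Once $|q|<2$, the third term of $\Psi$ vanishes. The fourth vanishes too, because $|z_i|<a/4$. Hence the registers and batches never move again.

Since $\chi_0'\ge0$, $\theta>0$ and $E$ is small, $|q|$ shrinks by at least the factor $1-\omega$ per step. After $O(\ell/\omega)$ steps we have $|q|\le1$, while $|\tau|\le n^{O(1)}$. From then on, both are multiplied by $1-\omega$. They are negligible after
$$\ell^2/\omega=\ell^{O(1)}n^\kappa$$
steps.

Given $K$, choose $n=\lfloor K^{1/\kappa}(\log K)^{-p'}\rfloor$ with $p'$ so large that $\ell^2/\omega\le K$. The modes beyond $n$ never move and contribute $O(n^{-s})$ to the error. On the exceptional event, $|x^K_{\le n}|\le|x^0_{\le n}|+n^{O(1)}$, because the nonquadratic terms have polynomially bounded gradients. Its contribution is negligible. Thus $\varepsilon_K\lesssim n^{-s}$. □

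*Remark D.1 (Operator form).* The energy has the form $\Psi^\circ(u-u^*)$, with $\Psi^\circ$ independent of $u^*\in\mathcal B$. For a continuous solution operator $f\mapsto u^*(f)$ with values in $\mathcal B$, it defines a jointly continuous conditional energy. The error bound is uniform in $f$.

## E Schedules and Convex Energies

**Lemma E.1 (Scheduled generation).** *Let the spectrum be arbitrary, $n\ge2$ and $\varepsilon\in(0,1/2)$. There are $N=O(n\log(1/\varepsilon))$ and an admissible schedule of length $O\big(n\log(2+N/(\varepsilon\lambda_N))\big)$ whose error is*
$$O\Big(\varepsilon+\big(\textstyle\sum_{j>n}\lambda_j\big)^{1/2}\Big).$$

*Proof.* **Step 1: A sampler.** Round the first $n$ whitened coordinates of the target to mesh $\varepsilon$. Apply Lemma A.2 to the signs of the seeds $x_{n+1},\dots,x_N$, with $\eta=\varepsilon^2/N$. This gives smooth functions $F_1,\dots,F_n$ of the seeds, bounded by $B$ and with Hessians $O(N/\eta^2)$. At the initial seeds, their joint law is within total variation $O(\varepsilon^2)$ of the rounded target. It remains to assign $x_j\leftarrow F_j$.

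**Step 2: Assignments.** Use $z=x_1$ as a register. Put $\theta=\min\{L\lambda_1,1\}/2$, $A=(1+\theta)^r$ and $\gamma=A^{-1/2}$. Choose $r=O(\log(2+N/(\varepsilon\lambda_N)))$ so that $\gamma\le c\eta^2\lambda_N/N$. All potentials below are then admissible.

For $j=2,\dots,n$, write $y=x_j$ and proceed as follows.

1. Use $\theta z^2/2$ until $z$ has been multiplied by at most $\zeta$, to be chosen below. Call the result $z_0$.
2. Take one step on $\gamma\,(zy-\operatorname{cl}(z)F_j)$.
3. Take $r$ steps on $-\theta z^2/2$.
4. Take one step on $-\gamma zy$.

Direct substitution shows that $y$ becomes
$$\operatorname{cl}'(z_0)F_j+(\gamma^{-1}-\gamma)z_0=F_j+O(A|z_0|).$$
The seeds move by $O(|z_0|)$, and the register ends with size $O(A(|z_0|+|\xi_j|+1))$.

Finally, reset $z$ once more, take one step on $-A^{-1}\operatorname{cl}(z)F_1$, and amplify for $r$ steps. This gives $z=F_1+O(A|z_0|)$.

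**Step 3: Error.** If $A\zeta$ is small, induction bounds every $|z_0|$ by $O(A\zeta(1+\max_{j\le n}|\xi_j|))$. Take $\zeta=\varepsilon A^{-p}$ with $p$ a large constant. The assignment errors and the total effect of the seed displacements are then $O(\varepsilon)$ in $L^2$. The modes beyond $n$, of both the iterate and the target, contribute $O((\sum_{j>n}\lambda_j)^{1/2})$. □

*Proof of the upper bound in Theorem 4.3.* Apply Lemma E.1 with $n\asymp K/\log K$ and $\varepsilon=n^{-s}$. Pad the schedule with zero energies. □

*Proof of Corollary 4.4.* For the schedule, apply Lemma E.1 with $n$ a sufficiently large power of $\log(1/\varepsilon)$.

For a single energy with $\varepsilon_K\le\sqrt{\lambda_j}/2$, we have $\|u^k-u^0\|\le\sqrt{\lambda_1K\mathcal D}$ for $k\le K$. By (3), $\|\nabla\Psi(u^k)\|_2\lesssim\sqrt K$. For large $j$,
$$\tfrac14\sqrt{\lambda_j}\le(1-b_j)\sqrt{\lambda_j}-\varepsilon_K\le\|u_j^K-u_j^0\|_2\lesssim\lambda_jK^{3/2}.$$
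Hence $K\gtrsim\lambda_j^{-1/3}$. □

*Proof of Proposition 4.5.* Couple two trajectories by resampling $\xi_{I_n}$. Let $d_k$ be their whitened difference, and let $g_k$ be the difference of their gradients in $\mathcal H$. Convex energies with $L$-Lipschitz gradients are co-coercive:
$$\langle\nabla\Psi(u)-\nabla\Psi(u'),u-u'\rangle\ge\|\nabla\Psi(u)-\nabla\Psi(u')\|^2/L.$$
Therefore $|d_{k+1}|^2\le|d_k|^2-(2/L-\lambda_1)\|g_k\|^2$, and so $\sum_k\|g_k\|^2\lesssim|d_0|^2$.

The $I_n$ part of $d_K-d_0$ thus has norm $O(\sqrt{K\lambda_n}\,|d_0|)$. Take $n\asymp K^{1/\alpha}$ large enough that this is at most $|d_0|/2$. Since $\mathbb E|d_0|^2=2n$, we get $\mathbb E|x^K_{I_n}|^2\gtrsim n$. By (2), $\varepsilon_K\gtrsim n^{-s}$. □
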